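# The Sample Complexity of Scaffolding Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

*Scaffolding sets* are small collections of subsets of a population on which multi-calibration forces a predictor to be accurate. Burhanpurkar, Deng, Dwork and Zhang build them from a good data representation, and ask whether this gains anything over learning the truth $p^*$ directly. We determine the statistical cost of finding such sets. Suppose $p^*$ is a $\beta$-Hölder function of one of $M$ candidate $r$-dimensional representations, each with a density bounded above and below. From $n$ samples, the minimax error of a scaffolding set construction is of order
$$\frac{\log M}{n}+\Big(\frac{\log M}{n^2}\Big)^{\frac{2\beta}{4\beta+r}}+\Big(\frac{\log M}{n^4}\Big)^{\frac{2\beta}{4\beta+3r}}.$$
The lower bound holds against $\sqrt M$ arbitrary overlapping sets, even with exact calibration. For $M$ polynomial in $n$, this rate is polynomially faster than the rate of learning $p^*$. The last term arises because evidence about a representation may appear only in configurations of four samples. In transfer learning, four samples per task suffice and three do not.

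## 1 Introduction

A predictor is multi-calibrated on a collection of sets if it is calibrated on each of them [10]. In general this says little about its distance from the true probabilities $p^*(x)=\mathbb E[Y\mid X=x]$. Burhanpurkar, Deng, Dwork and Zhang [4] posed the *Scaffolding Set Problem*: use data to find polynomially many sets on which every multi-calibrated predictor is close to $p^*$.

Their solution assumes $p^*=w\circ h$, where $h$ is an $r$-dimensional representation and $w$ is $\beta$-Hölder. Given an estimate $\hat h$, they cut its range into cells. If $\hat h$ is good enough, calibrating on these cells gives squared error $\tilde O(n^{-2\beta/(2\beta+r)})$, the minimax rate for estimating $p^*$. That a good $\hat h$ can be found is their Learnability Assumption. They verify it for linear representations of symmetric or Gaussian covariates, under non-degeneracy or task diversity conditions.

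The optimality statement in [4] concerns the final predictor. It does not tell us what the sets themselves cost. The examples in [4] that separate scaffolding from learning concern the expressive power of networks, and do not tell us either. We therefore ask: *how many samples does it take to find scaffolding sets when the representation is unknown?*

**Our Contributions.** We answer this question up to constant factors.

1. We give an algorithm that attains the rate in the abstract for every class of $M$ representations satisfying the density condition (Section 3). The candidates need not be linear or nested, and there is no non-degeneracy condition.

   Take $\beta=1$ and $r=5$, the dimension that [4] mentions as an example. Up to logarithms, error $\delta$ takes $\delta^{-19/8}$ samples for scaffolding and $\delta^{-7/2}$ for learning. The algorithm outputs about $\delta^{-5/2}$ sets, so most of them contain no sample.

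2. We prove a matching lower bound (Section 4). It applies to every method that outputs at most $\sqrt M$ sets, whether or not they come from a representation.

3. Both bounds extend to $T$ tasks that share a representation, under simultaneous covariate and concept shift and with no diversity assumption. With at least four samples per task, $\log M$ is replaced by $(\log M)/T$. With three, no number of tasks suffices.

4. We examine the role of the covariate distribution (Section 5). If it is known, the last term of the rate disappears. If it is unknown and completely arbitrary, scaffolding remains polynomially easier than learning.

Our results concern samples. The algorithms search over the candidates, and the lower bound is for a worst-case class of each size.

### 1.1 Additional Related Work

Globus-Harris et al. [9] characterize when multi-calibration on a given collection implies accuracy. Collina et al. [6] study the sample complexity of multi-calibrating on a given collection. Neither treats the cost of finding the collection.

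It is well known that testing and selection can be easier than estimation. The rate $n^{-4\beta/(4\beta+r)}$ is classical in nonparametric testing and functional estimation [11, 15]. See also [7] on variable selection, [12] on estimating the best achievable error, and [17] for the cost of selecting variables and then estimating. Irregular covariate densities are a recognized obstacle in such problems [2, 15]. Lavergne and Vuong [13] give an asymptotic test between two non-nested sets of regressors, and [18] studies tests for the loss of given representations. Aliakbarpour et al. [1] find the least number of samples per task for metalearning realizable halfspaces. We know of no earlier minimax rate for the Scaffolding Set Problem with an unknown representation.

The closest work technically is that of Canonne, Diakonikolas, Kane and Stewart [5] on discrete conditional independence testing. Their tester uses four samples from one bin, and their lower bound matches three moments of $2\times2$ tables. We take both ideas from them. Our upper bound must compare unrelated partitions, whose common refinement can have $K^2$ cells when each has $K$. It therefore uses paths that alternate between the two partitions, and it needs exponential tails to handle $M$ candidates. Our lower bound must hide one representation among $M$ from arbitrary overlapping sets.

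We also borrow two other devices. Correlating residuals with an independently fitted alternative is the idea of the projected covariance measure [14]. Selecting by antisymmetric pairwise tests follows $\rho$-estimation [3].

## 2 Preliminaries

### 2.1 Notation

Fix $r\in\mathbb N^+$, $\beta\in(0,1]$, $L>0$ and $\kappa\ge2$. Constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on these parameters. Logarithms are natural, and $\mu(\psi)=\int\psi\,d\mu$. The class $\mathcal F(\beta,L)$ consists of the functions $w$ on $\mathbb R^r$ with $|w(a)-w(a')|\le L\|a-a'\|^\beta$.

We use the Hoeffding and Hanson–Wright [16] inequalities in the following form. Let $\xi$ have independent centered coordinates in $[-1,1]$. Let $a$ be a fixed vector and $H$ a fixed matrix with zero diagonal. Each of
$$|\langle a,\xi\rangle|\le C\|a\|\sqrt u,\qquad |\xi^\top H\xi|\le C\big(\|H\|_F\sqrt u+\|H\|_{\rm op}\,u\big)\tag{1}$$
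fails with probability at most $2e^{-u}$.

**Data Generation Model.** There are $T\ge1$ tasks. In task $t$ we have $X\sim\mu_t$ on a space $\mathcal X$, and $Y\in\{0,1\}$ with $\mathbb E[Y\mid X]=p_t^*(X)$. We observe $n$ samples from each task, all independent. The basic problem of [4] is the case $T=1$.

### 2.2 Calibration/Multi-calibration

Consider one task and a finite collection $\mathcal S$ of subsets of $\mathcal X$.

**Definition 1** ([4, 10]). A predictor $\hat p$ is *$\alpha$-multi-calibrated* on $\mathcal S$ if $|\mathbb E[Y-\hat p(X)\mid \hat p(X),X\in S]|\le\alpha$ almost surely, for every $S\in\mathcal S$ of positive mass.

**Definition 2.** The *scaffolding error* $\operatorname{err}(\mathcal S)$ is the supremum of $\mathbb E(\hat p-p^*)^2$ over all predictors that are $0$-multi-calibrated on $\mathcal S$. We also put
$$\Delta(\mathcal S)=\mathbb E\big(p^*-\mathbb E[p^*\mid\sigma(\mathcal S)]\big)^2.$$
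With several tasks, $\operatorname{err}$ and $\Delta$ denote averages over the tasks.

**Lemma 1.** *For every collection, $\operatorname{err}(\mathcal S)\ge\Delta(\mathcal S)$. If $\mathcal S$ is a partition, then every $\alpha$-multi-calibrated $\hat p$ satisfies $\mathbb E(\hat p-p^*)^2\le\Delta(\mathcal S)+\alpha^2$. In particular, $\operatorname{err}=\Delta$ for partitions.*

*Proof.* The predictor $\mathbb E[p^*\mid\sigma(\mathcal S)]$ is $0$-multi-calibrated, because every event on which we condition lies in $\sigma(\mathcal S)$. For a partition, put $q=\mathbb E[p^*\mid\sigma(\mathcal S,\hat p)]$. Then $|q-\hat p|\le\alpha$, and
$$\mathbb E(p^*-\hat p)^2=\mathbb E(p^*-q)^2+\mathbb E(q-\hat p)^2\le\Delta(\mathcal S)+\alpha^2.\qquad\blacksquare$$

### 2.3 Problem setup

The algorithm is given the data and a class $\mathcal H$ of $M\ge3$ maps $\mathcal X\to[0,1)^r$. It may be randomized, and it outputs a collection $\mathcal S$.

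**Assumption 2.**

- (i) There are $h^*\in\mathcal H$ and $w_1,\dots,w_T\in\mathcal F(\beta,L)$ with $p_t^*=w_t\circ h^*$.
- (ii) For every $h\in\mathcal H$ and every task, $h(X)$ has a density on $[0,1)^r$ with values in $[1/\kappa,\kappa]$.

Condition (ii) is a joint version of the density condition that [4] places on $\hat h$, imposed here on every candidate. It requires no smoothness and allows any dependence between candidates.

## 3 Main Results

Put $v=(\log M)/T$. For $n\ge4$ define
$$\rho=\min\Big\{1,\ \frac vn+\Big(\frac v{n^2}\Big)^{\frac{2\beta}{4\beta+r}}+\Big(\frac v{n^4}\Big)^{\frac{2\beta}{4\beta+3r}}\Big\},\tag{2}$$
and for $n\le3$ put $\rho=1$.

**Theorem 3.**

*(a) For every $\mathcal H$ there is an algorithm that, under Assumption 2, outputs a partition $\mathcal S$ into $O(\rho^{-r/(2\beta)})$ sets with $\mathbb E\operatorname{err}(\mathcal S)\le C\rho$.*

*(b) There is an absolute constant $M_0$ with the following property. For all $M\ge M_0$, $n$ and $T$, there is a class $\mathcal H$ of size $M$ such that every algorithm that outputs at most $\sqrt M$ sets has $\mathbb E\operatorname{err}(\mathcal S)\ge c\rho$ on some instance satisfying Assumption 2.*

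Some limit on the number of sets is necessary, since one could otherwise output a grid for every candidate. The partition in (a) has $O((n^4T)^{1/3})$ sets. It therefore obeys the limit in (b), and the two bounds match, whenever $M\ge C(n^4T)^{2/3}$. Two special cases follow directly.

**Corollary 4.** *Let $T=1$ and $M=\lceil n^a\rceil$ for a fixed $a\ge3$. As $n\to\infty$, the minimax scaffolding error with at most $\sqrt M$ sets is of order*
$$\Big(\frac{\log n}{n^2}\Big)^{\frac{2\beta}{4\beta+r}}\ \text{ if } r\le4\beta,\qquad \Big(\frac{\log n}{n^4}\Big)^{\frac{2\beta}{4\beta+3r}}\ \text{ if } r>4\beta .$$

Both rates are polynomially faster than $n^{-2\beta/(2\beta+r)}$, the rate for estimating $p^*$ even when $h^*$ is known.

**Corollary 5.** *With four samples per task, $O(\delta^{-2-3r/(2\beta)}\log M)$ tasks suffice to find $O(\delta^{-r/(2\beta)})$ sets of expected error at most $\delta\in(0,1)$. With three samples per task, $M\ge M_0$ and at most $\sqrt M$ sets, the worst-case error is at least a positive constant for every $T$.*

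For comparison, the transfer bound of [4], for linear representations of $d$-dimensional Gaussian covariates, is $r(d+T)/(nT)$. It does not vanish when $n$ is fixed.

We prove part (a) in this section and part (b) in Section 4.

### 3.1 Algorithm Description

The algorithm solves a more general problem. We identify a partition with a map $g:\mathcal X\to[K]$. Call it *balanced* if every cell has mass in $[1/(\kappa K),\kappa/K]$ under every $\mu_t$. Given a family $\mathcal G$ of $M$ balanced partitions, we want one with nearly minimal $\Delta$.

A natural score for a partition $f$ is the average of $(Y-Y')^2$ over pairs of samples that share a cell. When $n\ll K$, such pairs occur in a cell at a rate proportional to the square of its unknown mass. Each partition then weights the label noise $p^*(1-p^*)$ differently, and the scores cannot be compared. We instead multiply $Y-Y'$ by an independent estimate of its mean, supplied by neighbors in a rival partition $g$.

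> **Algorithm 1: Four-Point Scaffolding**
>
> **Input:** The family $\mathcal G$, with $K\ge16\kappa$, and $n\ge4$ samples per task.
>
> **Step 1:** Put $b=\min\{\lfloor n/4\rfloor,\lfloor K/(16\kappa)\rfloor\}$ and $\ell=\lfloor n/(4b)\rfloor$. From each task form $\ell$ disjoint batches, each made of four ordered groups of $b$ samples.
>
> **Step 2:** For each ordered pair $(f,g)\in\mathcal G^2$, do the following.
>
> - Call a sample *fresh* if no earlier sample of its group shares its $f$-cell or its $g$-cell.
> - A *path* is a tuple $(i_1,i_2,i_3,i_4)$ of fresh samples from groups $1,2,3,4$ of one batch, with
> $$g(X_{i_1})=g(X_{i_2}),\qquad f(X_{i_2})=f(X_{i_3}),\qquad g(X_{i_3})=g(X_{i_4}).$$
> Its *inner* points are $i_2,i_3$, and its *outer* points are $i_1,i_4$.
> - For an inner point $i$, let $\bar Y_i$ be the mean label of the outer points in the $g$-cell of $X_i$, taken over all batches of the same task. Set
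> $$Z(f,g)=\tfrac12\sum_{\rm paths}(Y_{i_2}-Y_{i_3})(\bar Y_{i_2}-\bar Y_{i_3}).$$
>
> **Step 3:** Put $D(f,g)=Z(f,g)-Z(g,f)$. Output $\hat g\in\arg\min_f\max_g D(f,g)$.

Fresh samples of one group have distinct $f$-cells and distinct $g$-cells. A path is therefore determined by any one of its points, and distinct paths are disjoint.

### 3.2 Accuracy Analysis

**Theorem 6.** *For arbitrary $p_1^*,\dots,p_T^*:\mathcal X\to[0,1]$, Algorithm 1 satisfies*
$$\mathbb E\,\Delta(\hat g)\lesssim\min_{g\in\mathcal G}\Delta(g)+\frac vn+\frac{\sqrt{vK}}n+\frac{\sqrt{vK^3}}{n^2}.$$

The proof first shows that the paths behave, up to constant factors, like independent runs of a Markov chain. It then writes $Z(f,g)$ as a bilinear form in the labels whose matrix is a product of two projections.

*Proof.* Fix $(f,g)$. We begin with two lemmas about a single task with covariate law $\mu$.

**Lemma 7.** *Let $\psi:\mathcal X\to[0,1]$, and let $W$ be the sum of $\psi(X_i)$ over the fresh samples of one group. Then*
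$$\mathbb Ee^{W}\le e^{2b\mu(\psi)},\qquad \mathbb Ee^{-W}\le e^{-b\mu(\psi)/8}.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. The first claim follows from $W\le\sum_i\psi(X_i)$.

For the second, let $\mathcal N(x)$ be the union of the $f$-cell and the $g$-cell of $x$. Its mass is at most $2\kappa/K\le1/(8b)$. Put $\chi(x)=b\int_{\mathcal N(x)}\psi\,d\mu\in[0,1/8]$. The relation $x'\in\mathcal N(x)$ is symmetric, so $\mu(\chi)\le\mu(\psi)/8$.

Let $a_i=\mathbb E[\psi(X_i)\mathbf 1\{i\text{ fresh}\}\mid X_1,\dots,X_{i-1}]$ and $A=\sum_ia_i$. Then $a_i\ge\mu(\psi)-b^{-1}\sum_{j<i}\chi(X_j)$, so $A\ge b\mu(\psi)-\sum_j\chi(X_j)$. Hence
$$\mathbb Ee^{-A/2}\le e^{-b\mu(\psi)/2+b\mu(\chi)}\le e^{-3b\mu(\psi)/8}.$$
Successive conditioning gives $\mathbb Ee^{-W+A/2}\le1$. By Cauchy–Schwarz,
$$\mathbb Ee^{-W}\le\mathbb Ee^{-W/2}\le\big(\mathbb Ee^{-W+A/2}\big)^{1/2}\big(\mathbb Ee^{-A/2}\big)^{1/2}\le e^{-b\mu(\psi)/8}.\qquad\square$$

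Let $\nu$ be the law of the following chain. Draw $x_1\sim\mu$. Then draw $x_2,x_3,x_4$ from $\mu$ conditioned, respectively, on the $g$-cell of $x_1$, the $f$-cell of $x_2$, and the $g$-cell of $x_3$. Each $x_j$ has law $\mu$.

**Lemma 8.** *Let $\Psi:\mathcal X^4\to[0,1]$, and let $W$ be the sum of $\Psi$ over the paths of one batch. Then*
$$\mathbb Ee^{W}\le\exp\big(Cb^4K^{-3}\nu(\Psi)\big),\qquad \mathbb Ee^{-W}\le\exp\big(-cb^4K^{-3}\nu(\Psi)\big).$$

*Proof.* Let $\Psi_j=\mathbb E_\nu[\Psi\mid x_1,\dots,x_j]$. A *partial path* of length $j$ is a tuple of fresh samples from the first $j$ groups that satisfies the first $j-1$ equalities in the definition of a path. Let $W_j$ be the sum of $\Psi_j$ over these partial paths, so that $W_4=W$.

Condition on the first $j\le3$ groups. Distinct partial paths end in distinct $f$-cells and distinct $g$-cells. Thus each $x\in\mathcal X$ lies in the cell needed to extend at most one partial path $\pi$. Put $\psi(x)=\Psi_{j+1}(\pi,x)$ if there is such a $\pi$, and $\psi(x)=0$ otherwise.

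Then $W_{j+1}$ is the sum of $\psi$ over the fresh samples of group $j+1$. Balance gives $W_j/(\kappa K)\le\mu(\psi)\le\kappa W_j/K$. For $\lambda\in[0,1]$, Lemma 7 applied to $\lambda\psi$ yields
$$\mathbb Ee^{\lambda W_{j+1}}\le\mathbb E\exp\Big(\lambda\frac{2\kappa b}{K}W_j\Big),\qquad \mathbb Ee^{-\lambda W_{j+1}}\le\mathbb E\exp\Big(-\lambda\frac{b}{8\kappa K}W_j\Big).$$
Both factors multiplying $\lambda W_j$ are at most $1$, so we can apply this for $j=3,2,1$. A final application of Lemma 7, with $\mu(\Psi_1)=\nu(\Psi)$, gives the claim. $\square$

*The covariates.* Put $N=T\ell b^4/K^3\asymp nT\min\{1,n/K\}^3$, and fix $u\ge1$. In each task let $e=p^*-\mathbb E[p^*\mid g]$. Let $Q$ be the total number of paths, and put
$$F=\sum_{\rm paths}\tfrac12\big(p^*(X_{i_2})-p^*(X_{i_3})\big)^2,\qquad G=\sum_{\rm paths}\tfrac14\sum_{j=1}^4e(X_{i_j})^2 .$$
Averaged over tasks, the $\nu$-means of the summands of $Q,F,G$ are $1,\Delta(f),\Delta(g)$. The batches are independent. By Lemma 8 and Markov's inequality, except with probability $4e^{-u}$,
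$$Q\le CN+u,\qquad cN\Delta(f)-u\le F\le CN\Delta(f)+u,\qquad G\le CN\Delta(g)+u.\tag{3}$$

*The labels.* Condition on all covariates, and index vectors by the inner points. Let $y$ hold their labels, and let $y'$ hold the labels of their outer neighbors. Write $y=p+\xi$ and $y'=p'+\xi'$, where $p,p'$ are the conditional means. The coordinates of $(\xi,\xi')$ are independent because the paths are disjoint.

Let $\Pi$ be the orthogonal projection that subtracts the mean within each pair $\{i_2,i_3\}$. Let $\Gamma$ be the orthogonal projection that averages over inner points with the same task and $g$-cell. Then
$$Z(f,g)=\langle y,\Pi\Gamma y'\rangle,\qquad\|\Pi\Gamma\|_{\rm op}\le1,\qquad\|\Pi\Gamma\|_F^2\le\min\{Q,TK\}.$$
We have $\|\Pi p\|^2=F$. The function $\mathbb E[p^*\mid g]$ takes the same value at an inner point and at its outer neighbor, and $\Gamma$ fixes the vector of these values. Subtracting that vector from $p$ and $p'$ gives $\|\Gamma p'-p\|^2\le8G$.

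Now expand
$$Z(f,g)-F=\langle\Pi p,\Gamma p'-p\rangle+\langle\xi,\Pi\Gamma p'\rangle+\langle\Gamma\Pi p,\xi'\rangle+\langle\xi,\Pi\Gamma\xi'\rangle .$$
Here $\|\Pi\Gamma p'\|\le\sqrt F+\sqrt{8G}$ and $\|\Gamma\Pi p\|\le\sqrt F$. Put $\eta=u+\sqrt{u\min\{N,TK\}}$. By (1) and the bound on $Q$, except with further probability $6e^{-u}$,
$$|Z(f,g)-F|\le C\big(\sqrt{FG}+\sqrt{uF}+\sqrt{uG}+\eta\big).$$
For every $\delta\in(0,1)$, the AM–GM inequality now gives
$$\tfrac12F-C(G+\eta)\le Z(f,g)\le\delta G+\frac C\delta(F+\eta).\tag{4}$$

*The selection.* With probability at least $1-10M^2e^{-u}$, (3) and (4) hold for all ordered pairs. Use the left side of (4) for $(f,g)$, and the right side for $(g,f)$ with $\delta$ a small constant. This gives
$$D(f,g)\ge cN\Delta(f)-C\big(N\Delta(g)+\eta\big)\qquad\text{for all }f,g.$$
Let $g^*$ minimize $\Delta$. By the choice of $\hat g$ and the antisymmetry of $D$,
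$$cN\Delta(\hat g)-C\big(N\Delta(g^*)+\eta\big)\le D(\hat g,g^*)\le\max_g\big(-D(g,g^*)\big)\le C\big(N\Delta(g^*)+\eta\big).$$
So $\Delta(\hat g)\lesssim\Delta(g^*)+\eta/N$. Integrating over $u\ge\log(10M^2)$ gives
$$\mathbb E\Delta(\hat g)\lesssim\Delta(g^*)+\frac{\log M}N+\frac{\sqrt{\min\{N,TK\}\log M}}N .$$

If $n\ge K$, then $N\asymp nT$, and the last two terms are $O(v/n+\sqrt{vK}/n)$. If $n<K$, they are at most $x+\sqrt x$, where $x=(\log M)/N\asymp vK^3/n^4$. Since $\Delta\le1$, the term $x$ can be dropped. $\blacksquare$

*Proof of Theorem 3(a).* If $\rho=1$, output $\{\mathcal X\}$. Otherwise put $B=\lceil16\kappa\rho^{-1/(2\beta)}\rceil$ and $K=B^r$. Each $h\in\mathcal H$ pulls back the grid of side $1/B$ to a balanced partition. The partition for $h^*$ has $\Delta\le L^2r^\beta B^{-2\beta}\lesssim\rho$. By (2),
$$v/n\le\rho,\qquad v/n^2\le\rho^{2+r/(2\beta)},\qquad v/n^4\le\rho^{2+3r/(2\beta)}.$$
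As $K\asymp\rho^{-r/(2\beta)}$, every term in Theorem 6 is $O(\rho)$. Lemma 1 completes the proof. $\blacksquare$

**Remark 9.** Theorem 6 does not need the model to be correct. Suppose the true representation is only within mean squared distance $e_h$ of some candidate, as in the assumption of [4]. The same proof shows that every $\alpha$-multi-calibrated predictor has error $O(\rho+e_h^\beta)+\alpha^2$, in expectation over the sets.

## 4 The Limits of Any Approach

In this section we prove Theorem 3(b). Each instance carries $M$ bits, and each candidate representation reads one of them. Accuracy requires the sets to carry information about the correct bit, and $\sqrt M$ sets can do so for only $O(\sqrt M)$ bits. We choose the covariate law so that the correct bit looks exactly like the others until four samples fall close together.

### 4.1 A hard class of representations

Let $B\ge2$ be even, and put $J=B^r/2$ and $\epsilon=\min\{L/2,1/8\}B^{-\beta}$. Pair the grid cubes of side $1/B$ along the first axis into $J$ *dominoes*. Let $o(k,-1)$ and $o(k,1)$ be the lower corners of the two cubes of domino $k$. Define
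$$\mathcal X=[J]\times[0,1)^r\times\{\pm1\}^M,\qquad h_j(k,z,\tau)=o(k,\tau_j)+z/B\quad(j\in[M]).$$
In the coordinates $(o(k,-1)+z/B,\ \tau)\in\mathbb R^{r+M}$, these maps are affine.

Call a pair (task, domino) a *block*. Each block has independent parameters $\theta_1,\dots,\theta_M$ and $s$, drawn independently of the other blocks. Each $\theta_j$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and $s$ is a uniform sign.

**Covariates.** Draw $k$ and $z$ uniformly and independently. Then draw the bits independently with $\mathbb E\tau_j=\theta_j/2$, using the parameters of the block. Every $h_j(X)$ has a density with values in $[\frac12,\frac32]$, so Assumption 2(ii) holds.

**Labels.** Let $\phi(z)\in[0,\frac12]$ be the distance from $z$ to the boundary of the unit cube. When the true index is $j$, put
$$2p^*(k,z,\tau)-1=\epsilon\,\phi(z)\,\frac{A+U\tau_j/2}{1+\theta_j\tau_j/2},\tag{5}$$
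where, in each block,
$$(A,U)=\begin{cases}s\,(0,\ 1/\sqrt2)&\text{if }\theta_j=0,\\ s\,(\sqrt2,\ \theta_j/\sqrt2)&\text{if }\theta_j=\pm1.\end{cases}\tag{6}$$

The fraction in (5) is at most $4$ in absolute value. Thus $p^*=w\circ h_j$ for a function $w$ with $|w-\frac12|\le\epsilon$. This $w$ equals $\frac12$ on the boundaries of the grid cubes, and we extend it by $\frac12$ outside the unit cube. It is then $2\epsilon B$-Lipschitz, so
$$|w(a)-w(a')|\le2\epsilon\min\{1,B\|a-a'\|\}\le L\|a-a'\|^\beta.$$
Hence Assumption 2(i) holds. Let $\mathbb P_j$ be the law of the data, averaged over the parameters.

Define a reference law $\mathbb P_0$ by replacing (6) with
$$(A,U)=s\,(1,\theta_j).\tag{7}$$
The right side of (5) becomes $\epsilon\phi(z)s$, so $\mathbb P_0$ does not depend on $j$.

### 4.2 Proof of Theorem 3(b)

Fix one block. Let $\mathbb P_j^+$ and $\mathbb P_0^+$ be the joint laws of all the data together with the vector $(\theta_1,\dots,\theta_M)$ of that block. We first show that these say little about $j$.

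**Lemma 10.** *For an absolute constant $C$, we have $\mathrm{KL}(\mathbb P_j^+\|\mathbb P_0^+)\le C(1+T\Lambda)$, where*
$$\Lambda=\min\Big\{n\epsilon^2,\ \binom n2\frac{\epsilon^4}J,\ \binom n4\frac{\epsilon^4}{J^3}\Big\}.$$

*Proof.* The domino indices of the samples have the same law under both measures. Given them, the blocks are independent. The bits other than $\tau_j$, with their parameters, are independent of everything else and have the same law under both measures, so we omit them.

Write $\theta=\theta_j$. Let $d_m$ be the divergence contributed by a block with $m$ samples, and let $d_m^+\ge d_m$ be its value when $\theta$ is also observed.

*At most three samples.* Given the parameters, the density of $(z,\tau_j,y)$, where $y=2Y-1$, is
$$\tfrac14\big[1+\theta\tau_j/2+\epsilon\phi(z)\,y\,(A+U\tau_j/2)\big].$$
This is affine in $(\theta,A,U)$. The law of $m$ samples therefore depends only on the moments of $(\theta,A,U)$ of degree at most $m$.

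These moments agree under (6) and (7) up to degree three. Moments of $\theta$ alone agree. Those of odd degree in $(A,U)$ vanish because of the sign $s$. Under both (6) and (7), the remaining ones are
$$\mathbb EA^2=1,\qquad \mathbb EU^2=\mathbb E\theta AU=\tfrac12,\qquad\mathbb EAU=\mathbb E\theta A^2=\mathbb E\theta U^2=0 .$$
Hence $d_m=0$ for $m\le3$.

*Any number of samples.* The parameter $\theta$ and the covariates have the same joint law under both measures, and they are independent of $s$. Condition on them. Under either measure, the labels have a density of the form
$$q_\gamma(y)=\frac12\sum_{s=\pm1}\prod_{i=1}^m(1+s\gamma_iy_i),\qquad|\gamma_i|\le2\epsilon\le\tfrac14,$$
with respect to the uniform law on $\{\pm1\}^m$. By convexity, $\mathrm{KL}(q_\gamma\|q_{\gamma'})\le Cm\epsilon^2$.

Suppose $m\epsilon^2\le1$. The AM–GM inequality gives $q_{\gamma'}\ge\prod_i(1-\gamma_i'^2)^{1/2}\ge e^{-4}$. Parseval's identity gives
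$$\|q_\gamma-1\|_2^2=\sum_{\substack{E\subseteq[m],\ |E|\ge2\\ |E|\text{ even}}}\ \prod_{i\in E}\gamma_i^2\le\cosh(4m\epsilon^2)-1\le Cm^2\epsilon^4,$$
and likewise for $\gamma'$. So $\mathrm{KL}(q_\gamma\|q_{\gamma'})\le\chi^2(q_\gamma\|q_{\gamma'})\le Cm^2\epsilon^4$. It follows that, for every $m$,
$$d_m^+\le C\min\{m\epsilon^2,\ m^2\epsilon^4\}.\tag{8}$$

*Summing over blocks.* For $m\ge4$, the right side of (8) is at most a constant times $\min\{m\epsilon^2,\binom m2\epsilon^4,\binom m4\epsilon^4\}$. Blocks with $m\le3$ contribute nothing, except that the fixed block contributes at most $C$. There are $TJ$ blocks, and each count $m$ is binomial with $\mathbb E\binom ma=\binom naJ^{-a}$. This proves the lemma. $\square$

Next, fix a collection $\mathcal S$, and draw $X$ from the covariate law within the fixed block. Let $\omega\in\{0,1\}^{\mathcal S}$ record which sets contain $X$, and put $\bar\tau_j=\mathbb E[\tau_j\mid z,\omega]$. Call $j$ *exposed* if $\theta_j=0$ and $\mathbb E\bar\tau_j^2>\frac12$. The list of exposed indices is determined by $\mathcal S$ and the block's vector $(\theta_1,\dots,\theta_M)$.

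**Lemma 11.** *At most $3|\mathcal S|$ indices are exposed. If the true index $j$ has $\theta_j=0$ and is not exposed, then $\mathbb E\operatorname{Var}(p^*\mid z,\omega)\ge c\epsilon^2$ within the block.*

*Proof.* The bits are independent of each other and of $z$, so their mutual informations satisfy
$$\sum_jI(\tau_j;\omega\mid z)\le I(\tau;\omega\mid z)\le|\mathcal S|\log2.$$
If $\theta_j=0$, Pinsker's inequality gives $I(\tau_j;\omega\mid z)\ge\frac12\mathbb E\bar\tau_j^2$. Each exposed index thus contributes more than $\frac14$, and $4\log2<3$.

For the second claim, (5) and (6) give $p^*=\frac12+s\epsilon\phi(z)\tau_j/(4\sqrt2)$ in the block. The conditional variance is therefore $\epsilon^2\phi^2(1-\bar\tau_j^2)/32$. We have $\mathbb E(1-\bar\tau_j^2)\ge\frac12$ and $\Pr[\phi<1/(8r)]\le\frac14$. Hence $\mathbb E[\phi^2(1-\bar\tau_j^2)]\ge\frac14(8r)^{-2}$. $\square$

We now choose $B$ so that $\epsilon^2\asymp\rho$ and $\Lambda\le8c_0v$, for a small absolute constant $c_0\le1$. If $n\le3$, then $\Lambda=0$, and we take $B=2$. Otherwise let $B$ be the least positive even integer with $B^{-2\beta}\le c_0\rho/3$. One of the three summands in (2) is at least $\rho/3$. The corresponding entry of the minimum in
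$$\Lambda\le8\min\{nB^{-2\beta},\ n^2B^{-4\beta-r},\ n^4B^{-4\beta-3r}\}$$
is then at most $c_0v$.

Draw the true index $j^*$ uniformly, and run any algorithm with $|\mathcal S|\le\sqrt M$. Let $\pi$ be the probability that $j^*$ is exposed in the fixed block. Under $\mathbb P_0^+$, an independent uniform index is exposed with probability at most $3/\sqrt M$, by Lemma 11. The data processing inequality and Lemma 10 give
$$\pi\log\frac{\sqrt M}3-\log2\le\frac1M\sum_j\mathrm{KL}(\mathbb P_j^+\|\mathbb P_0^+)\le C(1+8c_0\log M).$$
For $c_0$ small and $M\ge M_0$, this implies $\pi\le\frac14$. Since $\Pr[\theta_{j^*}=0]=\frac12$, the second part of Lemma 11 applies with probability at least $\frac14$.

This holds for every block. Conditioning on $k$ and $z$ as well as $\omega$ can only decrease the expected conditional variance. So $\Delta(\mathcal S)$ is at least the average over blocks of $\mathbb E\operatorname{Var}(p^*\mid z,\omega)$. By Lemma 1, $\mathbb E\operatorname{err}(\mathcal S)\ge c\epsilon^2\asymp\rho$ on average over our instances, and hence for one of them. $\blacksquare$

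**Remark 12.** The inaccurate predictor in this proof is exactly calibrated on every set in $\sigma(\mathcal S)$. The lower bound therefore holds for every calibration tolerance, and even if calibration is required on all Boolean combinations of the sets.

## 5 The Role of the Covariate Distribution

In this section $T=1$, so $v=\log M$. The proofs are in the appendix. We first show that the last term in (2) is the cost of not knowing the covariate law.

**Proposition 13.** *If the algorithm is also given $\mu$, and $n\ge4$, then both parts of Theorem 3 hold with $\rho$ replaced by*
$$\rho'=\min\big\{1,\ v/n+(v/n^2)^{2\beta/(4\beta+r)}\big\}.$$

In the setting of Corollary 4, knowledge of $\mu$ thus improves the exponent exactly when $r>4\beta$. Next we drop the density condition altogether.

**Theorem 14.** *Let $\mu$ be unknown and arbitrary. Suppose $\sup_x|p^*(x)-w(h^*(x))|\le\delta$ for some $h^*\in\mathcal H$ and $w\in\mathcal F(\beta,L)$. From $2n\ge6$ samples one can construct a partition $\mathcal S$ into at most $n$ sets with*
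$$\mathbb E\operatorname{err}(\mathcal S)\lesssim\delta^2+\frac vn+\Big(\frac v{n^2}\Big)^{\frac{2\beta}{4\beta+r}}+\Big(\frac{\log n}n\Big)^{\frac{2\beta}r}.$$

For $\delta=0$ and $r<4\beta$, this matches Theorem 3(b). For every $r$, it is polynomially faster than learning $p^*$ when $\delta^2=O(1/n)$ and $v$ is polylogarithmic in $n$.

**Remark 15.** Theorem 14 covers intermediate layers of neural networks. Consider any family of maps into $[0,1)^r$ with $P$ parameters in $[-1,1]$. Suppose the output is $R$-Lipschitz in the parameters, uniformly in $x$. A finite net of the family gives $\delta^2=O(1/n)$ with $v=O(P\log(2+nPR))$. For such families no Learnability Assumption is needed, if running time is ignored.

## 6 Conclusions and Future Directions

We have determined the minimax rate of the Scaffolding Set Problem for an unknown representation with bounded densities. When the class of candidates has moderate size, finding the sets takes polynomially fewer samples than estimating $p^*$.

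Two questions remain. First, for arbitrary covariate laws and $r>4\beta$, our bounds place the exponent between $2\beta/r$ and $8\beta/(4\beta+3r)$, and we do not determine it. Second, our algorithms enumerate the candidates. It would be useful to know which structured classes admit the same rates in time polynomial in the number of parameters.

## References

1. M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. arXiv:2312.13978.
2. P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
3. Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.
4. M. Burhanpurkar, Z. Deng, C. Dwork, and L. Zhang. Scaffolding sets. arXiv:2111.03135.
5. C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.
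6. N. Collina, J. Lu, G. Noarov, and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.
7. L. Comminges and A. S. Dalalyan. Tight conditions for consistency of variable selection in the context of high dimensionality. *Annals of Statistics*, 2012.
8. D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 1998.
9. I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell. Multicalibration as boosting for regression. arXiv:2301.13767.
10. Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
11. Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
12. W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
13. P. Lavergne and Q. H. Vuong. Nonparametric selection of regressors: the nonnested case. *Econometrica*, 1996.
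14. A. R. Lundborg, I. Kim, R. D. Shah, and R. J. Samworth. The projected covariance measure for assumption-lean variable significance testing. arXiv:2211.02039.
15. J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
16. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 2013.
17. Y. Yang and S. T. Tokdar. Minimax-optimal nonparametric regression in high dimensions. arXiv:1401.7278.
18. Replication and adaptive sampling in tests for representation loss. arXiv:2612.49824.

## A More Proofs

Both upper bounds below adapt the classical method of estimating a residual variance from differences of nearby labels.

### A.1 Proof of Proposition 13

*Lower bound.* In Section 4, reveal the parameters $\theta$ of all blocks. These determine $\mu$. For $m\le1$ we have $q_\gamma\equiv1$, so $d_m^+=0$. Together with (8), this proves Lemma 10 with the third entry of $\Lambda$ removed. The rest of the proof is unchanged, with $\rho'$ in place of $\rho$.

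*Upper bound.* Use the grids from the proof of Theorem 3(a), with $\rho'$ in place of $\rho$. If $n\ge K$, the last term in Theorem 6 is at most the preceding one, and we are done.

If $n<K$, split the sample into two halves of size $\lfloor n/2\rfloor$. Fix a partition $g$ with cell masses $\mu_k$. Let $\chi_k$ indicate that both halves meet cell $k$. Its mean $\pi_k\asymp(n/K)^2$ is known. Let $Y_k,Y_k'$ be the labels of the first samples of the two halves in that cell, and put
$$\hat R(g)=\sum_k\frac{\mu_k}{\pi_k}\,\chi_k\,\frac{(Y_k-Y_k')^2}2 .$$
Then $\mathbb E\hat R(g)=\mathbb E[p^*(1-p^*)]+\Delta(g)$. Each summand lies in $[0,CK/n^2]$, so the variances of the summands add up to $O(K/n^2)$.

The $\chi_k$ are negatively associated, being increasing functions of disjoint sets of multinomial counts [8]. Given the $\chi_k$, the label pairs are independent, with laws that depend only on the cell. The moment generating function of $\hat R(g)$ is therefore at most the product of those of its summands.

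Bernstein's inequality now bounds the deviation by $C(\sqrt{uK}/n+uK/n^2)$, except with probability $2e^{-u}$. Let $\hat g$ minimize $\hat R$. A union bound and $\Delta\le1$ give
$$\mathbb E\Delta(\hat g)\le\min_g\Delta(g)+C\sqrt{vK}/n\lesssim\rho'.\qquad\blacksquare$$

### A.2 Proof of Theorem 14

Let $\zeta$ be the sum of the last two terms in the bound. We may assume $\zeta\le1$. Let $B$ be the largest power of two with $B\le\zeta^{-1/(2\beta)}$, and put $K=B^r$. Then $K\le n/\log n$ and $\sqrt{vK}/n\le\zeta$.

*Building candidates.* List the grid cubes of side $1/B$ so that every dyadic cube is a consecutive run. Put $m=\lceil C_0\log n\rceil$, with $C_0$ a large constant. For each $h$, scan the list, and close a run as soon as it contains at least $m$ of the points $h(X_i)$ from the first $n$ samples. The preimages of the runs, including a possible unfinished last one, form a partition $g_h$. Write $g^*=g_{h^*}$.

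Apply the Chernoff bound to the at most $K^2$ possible runs for $h^*$. With probability at least $1-1/n$, every run with at least $m$ points has mass at least $m/(2n)$, and every other run has mass at most $2m/n$. Condition on a first half with this property. The exceptional event contributes at most $1/n$ to the error.

Each run of $g^*$, with its last cube removed, has mass at most $2m/n$. Approximating $w$ on the run by its value at the center of the last cube gives
$$\Delta(g^*)\lesssim\delta^2+B^{-2\beta}+\frac mn\sum_{\rm runs}\operatorname{diam}^{2\beta}.$$
At most $2^{jr}$ runs fail to lie in a single dyadic cube of side $2^{-j}$. Hence
$$\sum_{\rm runs}\operatorname{diam}^{2\beta}\lesssim\sum_{j=0}^{\log_2B}2^{j(r-2\beta)}\lesssim B^{r-2\beta}+\log n.$$
Since $mK\lesssim n$ and $(\log n)^2/n\lesssim\zeta$, we get $\Delta(g^*)\lesssim\delta^2+\zeta$.

*Selecting a candidate.* Use the second $n$ samples. For a candidate $g$, let $n_k$ be the number of samples in cell $k$. Define $(H_g)_{ii'}=1/(n_k-1)$ if $i\ne i'$ both lie in cell $k$, and let all other entries be $0$. Put $y_i=1+Y_i$, and let $\hat g$ minimize $y^\top(I-H_g)y$.

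On a cell with $n_k\ge2$, the matrix $I-H_g$ is $n_k/(n_k-1)$ times the centering projection. On a cell with one sample it equals $1$. Thus
$$0\preceq I-H_g\preceq2I,\qquad\|H_g\|_{\rm op}\le1,\qquad\|H_g\|_F^2\le2K.$$
Write $y=a+\xi$, where $a_i=1+p^*(X_i)$, and put $F_g=a^\top(I-H_g)a$. Then $\|(I-H_g)a\|^2\le2F_g$. By (1), except with probability $4e^{-u}$,
$$\big|y^\top(I-H_g)y-\|\xi\|^2-F_g\big|=\big|2\xi^\top(I-H_g)a-\xi^\top H_g\xi\big|\le\tfrac12F_g+C(u+\sqrt{uK}).$$

To bound $F_g$ from below, let $\Delta_k=\operatorname{Var}(p^*\mid g=k)$, and condition on the cells of the samples. A cell with one sample contributes at least $1\ge\Delta_k$. A cell with $n_k\ge2$ contributes at least the sum of $\frac12(a_i-a_{i'})^2$ over $\lfloor n_k/2\rfloor\ge n_k/3$ disjoint pairs. These terms are independent, lie in $[0,1]$, and have mean $\Delta_k$. Using $e^{-x}\le1-x/2$ twice,
$$\mathbb Ee^{-F_g}\le\mathbb E\exp\Big(-\frac16\sum_i\Delta_{g(X_i)}\Big)\le e^{-n\Delta(g)/12}.$$
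So, except with probability $5Me^{-u}$,
$$\tfrac1{12}n\Delta(\hat g)\le F_{\hat g}+u\le3F_{g^*}+C(u+\sqrt{uK}).$$

Finally, all cells of $g^*$ except possibly one have mass at least $m/(2n)$. The expected number of its cells with exactly one sample is therefore at most $1+n(1-m/(2n))^{n-1}\le2$. (If $m>n$, there is only one cell.) Each such cell contributes at most $4$ to $F_{g^*}$, and every other cell contributes $n_k\Delta_k$ in conditional expectation. Hence $\mathbb EF_{g^*}\le n\Delta(g^*)+8$.

Integrating over $u$ gives $\mathbb E\Delta(\hat g)\lesssim\delta^2+\zeta+v/n$, and Lemma 1 completes the proof. $\blacksquare$
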